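# A Stochastic Quasi-Newton Method with Calibrated Sample Reuse for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic quasi-Newton methods for nonconvex problems normally discard each sample after one use. To reach $\mathbb E\|\nabla f\|^2\le\epsilon$, the damped and regularized limited memory BFGS (LBFGS) method of Chen, Wu, Chan and Lam draws $O(\epsilon^{-1/(1-\upsilon)})$ samples, where $1/2<\upsilon<1$. Variance reduction lowers this to $O(\epsilon^{-3/2})$, and uniform convergence gives about $n/\epsilon$ in dimension $n$. This paper presents a method that needs only $\tilde O(n^{1/3}/\epsilon)$ samples. It assumes smooth sample functions, bounded gradient variance and an objective bounded below. If the gradient noise is bounded, $\tilde O(\epsilon^{-1}+\sqrt n\,\epsilon^{-3/4})$ samples suffice, which is optimal up to logarithms for $n=O(\epsilon^{-1/2})$. In both cases the method performs $O(1/\epsilon)$ iterations, and as $\epsilon\to0$ its number of gradient evaluations matches that of variance reduction up to logarithms. The main tool is an estimator of the correction pairs that reuses stored samples and learns weights that cancel the resulting bias.

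## I. Introduction

Stochastic approximation goes back to Robbins and Monro [1] and is now the usual way to minimize an expected loss. Such a method has two costs: the samples it draws and the gradients it evaluates. They coincide for stochastic gradient descent (SGD), which takes a new mini-batch at every step. In many learning problems, however, samples are scarce, and a stored sample can be evaluated again. We call a random point $\epsilon$-stationary if $\mathbb E\|\nabla f(x)\|^2\le\epsilon$, and we quote all earlier bounds on this scale.

For smooth nonconvex objectives, SGD needs $O(\epsilon^{-2})$ samples [2]. Recursive gradient estimators [3]–[5] reduce this to $O(\sigma^2\epsilon^{-1}+\Delta\rho\sigma\epsilon^{-3/2})$. Here $\Delta$ is the initial gap, $\rho$ the smoothness constant and $\sigma^2$ the variance. Arjevani *et al.* [6] proved that this order is optimal under mean-square smoothness. Their bound concerns high dimension and methods that query each sample in a single round.

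Among quasi-Newton methods, Wang *et al.* [7] handled nonconvexity through Powell's damping [8], while Mokhtari and Ribeiro [9] regularized the BFGS matrix. Chen, Wu, Chan and Lam [10] combined the two devices in Sd-REG-LBFGS. Their Theorem 1 gives an $\epsilon$-stationary random iterate after $O(\epsilon^{-1/(1-\upsilon)})$ iterations of constant batch size, for $1/2<\upsilon<1$. SpiderSQN [11] later attained $O(\epsilon^{-3/2})$ by adding a recursive estimator.

The difficulty in reusing samples is that the iterates come to depend on them. One remedy is uniform convergence of the empirical gradient. Under stronger tail conditions, it requires $\tilde O(n/\epsilon)$ samples in the worst case [12]. Another is algorithmic stability, which is used for mini-batch proximal steps in [13]. A third is to add noise, as in adaptive data analysis [14]–[16] and private optimization [17], [18]. With this approach, estimating $K$ adaptively chosen means of bounded vectors in $\mathbb R^n$ to accuracy $\alpha$ costs about $\sqrt{nK}/\alpha^2$ samples. For the $K\approx\epsilon^{-1/2}$ large batches of a recursive estimator, this is $\sqrt n\,\epsilon^{-5/4}$, the geometric mean of $\epsilon^{-3/2}$ and $n/\epsilon$.

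Sharper results exist under convexity [19], gradient domination [20] or a generalized linear model [18], [21]. Without such structure, the best sample bound known to us is of order $\min\{\epsilon^{-3/2},n/\epsilon\}$. We improve on it by a polynomial factor. The contributions are the following.

- **Calibrated replay:** We estimate $K$ adaptively chosen means of bounded vectors, with average mean-square error $\alpha^2$, from $\tilde O(\alpha^{-2}+\sqrt{nK}/\alpha)$ samples (Lemma 2). Adaptivity therefore costs only logarithmic factors in the term $\alpha^{-2}$.
- **Sample complexity:** Applying this estimator to the correction pairs gives an $\epsilon$-stationary point from $\tilde O([\sigma^2+n^{1/3}(\Delta\rho\sigma)^{2/3}]/\epsilon)$ samples (Theorem 1). Up to logarithms, this improves the term $\Delta\rho\sigma\epsilon^{-3/2}$ whenever that term exceeds the dimension.
- **Optimality for bounded noise:** In this case the leading term is $\tilde O(\sigma^2/\epsilon)$, with no polynomial dependence on $n$. No method can do better than $\Omega(\sigma^2/\epsilon)$ (Proposition 1).

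Table I compares the bounds. The advance over variance reduction is in samples, and we claim no advance in gradient evaluations.

**Table I.** Samples needed, omitting logarithms and problem constants.

| Method | General $n$ | $n=\epsilon^{-1/2}$ |
|---|---|---|
| Sd-REG-LBFGS [10] | $\epsilon^{-1/(1-\upsilon)}$ | more than $\epsilon^{-2}$ |
| SPIDER, SpiderSQN [4], [11] | $\epsilon^{-3/2}$ | $\epsilon^{-3/2}$ |
| Uniform convergence [12] | $n\epsilon^{-1}$ | $\epsilon^{-3/2}$ |
| Theorem 1(a), bounded variance | $n^{1/3}\epsilon^{-1}$ | $\epsilon^{-7/6}$ |
| Theorem 1(b), bounded noise | $\epsilon^{-1}+\sqrt n\,\epsilon^{-3/4}$ | $\epsilon^{-1}$ |

Section II states the problem. Section III develops the estimator, the algorithm and the convergence result. Section IV checks the assumptions for two learning problems, and Section V concludes.

*Mathematical Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $I$ is the identity, and $t_+=\max\{t,0\}$. The data distribution is $P$. For a function $\phi$ of the data, $P\phi$ is its mean and $\bar\phi=\phi-P\phi$. The symbol $\tilde O$ hides fixed powers of logarithms of $n$ and of ratios of the problem parameters.

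## II. Problem Formulation

We study
$$\min_{x\in\mathbb R^n} f(x):=\mathbb E[F(x,\Xi)],\qquad \Xi\sim P, \tag{1}$$
from a point $x_0$ with $f(x_0)-\inf f\le\Delta$. A method may draw independent samples $\xi\sim P$, keep them, and evaluate $\nabla F(x,\xi)$ at points of its choice. Statements made for all $\xi$ may fail on a fixed $P$-null set.

*Assumption 1.* Each $F(\cdot,\xi)$ is differentiable, and
$$\|\nabla F(x,\xi)-\nabla F(x',\xi)\|\le\rho\|x-x'\|\quad\text{for all }x,x'. \tag{2}$$

*Assumption 2.* For every $x$, we have $\mathbb E\nabla F(x,\Xi)=\nabla f(x)$ and
$$\mathbb E\|\nabla F(x,\Xi)-\nabla f(x)\|^2\le\sigma^2. \tag{3}$$

These follow from the hypotheses of [10], and they make $\nabla f$ $\rho$-Lipschitz. The second derivatives and the bound on $\mathbb E\|\nabla F\|^2$ assumed there are not needed. We say that the noise is *bounded* if, for some $\Gamma\ge\sigma$,
$$\|\nabla F(x,\xi)-\nabla f(x)\|\le\Gamma\quad\text{for all }x,\xi. \tag{4}$$
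This condition is used only where it is stated.

A quasi-Newton matrix is built from correction pairs $(s,y)$, where $s\ne0$ is a displacement and $y$ estimates the corresponding change in $\nabla f$. We use the update of [10]. Fix $0<\gamma\le0.8\delta$. Given $B\succ0$, put $c=s^T(B+\delta I)s$. Set $\vartheta=(0.8c-\gamma s^Ts)/(c-s^Ty)$ if $s^Ty\le0.2c+\gamma s^Ts$, and $\vartheta=1$ otherwise. The update is
$$\tilde y=\vartheta y+(1-\vartheta)(B+\delta I)s-\gamma s,\qquad 
B^+=B+\frac{\tilde y\tilde y^T}{s^T\tilde y}-\frac{Bss^TB}{s^TBs}+\gamma I. \tag{5}$$
By [10, Lemma 1], $B^+\succ0$.

*Remark.* The sample difference $\nabla F(x+s,\xi)-\nabla F(x,\xi)$ has norm at most $\rho\|s\|$ and variance at most $4\sigma^2$. It is therefore bounded even when the gradients have heavy tails. This is why we reuse samples for the correction pairs.

## III. The Proposed Algorithm

### A. The Proposed Calibrated Replay Estimator

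Fix $0<V\le G^2$. A *request* is an $\mathbb R^n$-valued function $\phi$ of the data such that
$$\|\bar\phi(\xi)\|\le G\ \text{ for all }\xi,\qquad P\|\bar\phi\|^2\le V. \tag{6}$$
The estimator receives $K$ requests in turn and answers each with an estimate of $P\phi$. A request may depend measurably on the earlier answers and on an external random element $W$. We assume that $W$ is independent of the estimator's samples and noise.

The construction rests on the following idea. A small amount of added noise leaves a bias, but that bias comes from a mild change in the distribution of each stored sample, and suitable weights would undo it. We learn these weights from a second pool of samples that is protected by twice as much noise. The second pool learns from a third, and so on, until the noise is large enough to make the bias negligible.

Online reweighting for query answering appears in private multiplicative weights [22]. Describing reused data by its distribution given the answers is the viewpoint of [23]. We also use noise scaled to variance [16], the Gaussian likelihood ratio calculation of [24], and online gradient descent [25]. To our knowledge, the chain of pools and the use of the likelihood ratio as the comparator are new.

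For an integer $m\ge3$, define
$$\begin{gathered}
\ell=\ln\frac{mG^2}{V},\qquad R=\lceil m/K\rceil,\qquad Q=KR,\\
\tau_j=\frac{2^jG\sqrt{720\,\ell Q}}{m},\qquad \eta_j=\frac{2}{m\tau_j^2},\qquad \mu_j=\frac{6G\sqrt Q}{m\tau_j}.
\end{gathered}\tag{7}$$
Let $J$ be the smallest $j\ge0$ with $\tau_j\ge6G^2\sqrt{Q/V}$. Since $\ell\ge1$ and $Q\ge m$,
$$4G^2\eta_j\le1,\qquad \mu_j^2\le\frac1{20\ell},\qquad \mu_J\le\frac{\sqrt V}{mG},\qquad J+1\le2\ell. \tag{8}$$
For the last inequality, if $J\ge1$, minimality gives $2^{J+1}<mG/\sqrt V\le e^\ell$.

Draw pools $j=0,\dots,J$, each consisting of $m$ couples $(\xi,\xi')$, with all samples independent. Every couple has its own weight, which starts at $w_1=1$. Each request is repeated for $R$ consecutive rounds. Write $\phi_t$ for the request in round $t=1,\dots,Q$. In that round, pool $j$ releases
$$a_{j,t}=b_{j,t}+\tau_j\zeta_{j,t},\qquad 
b_{j,t}=\frac1m\sum_{(\xi,\xi')\text{ in pool }j}\big[w_t\phi_t(\xi)+(1-w_t)\phi_t(\xi')\big], \tag{9}$$
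where the $\zeta_{j,t}$ are independent standard Gaussian vectors. Each couple in a pool $j<J$ then updates its weight by
$$w_{t+1}=\operatorname{proj}_{[0,2]}\Big(w_t-\eta_j\big\langle a_{j,t}-a_{j+1,t},\ \phi_t(\xi)-\phi_t(\xi')\big\rangle\Big). \tag{10}$$
Weights in pool $J$ remain equal to one. The answer to a request is the average of $a_{0,t}$ over its $R$ rounds.

Let $\Pi$ denote the *transcript*, consisting of $W$ and all releases. Each weight is a function of its own couple, of $W$ and of the earlier releases. The centered contribution of a couple, $c_t=w_t\bar\phi_t(\xi)+(1-w_t)\bar\phi_t(\xi')$, satisfies
$$\|c_t\|\le2\|\bar\phi_t(\xi)\|+\|\bar\phi_t(\xi')\|\le3G. \tag{11}$$
The first lemma provides a weight that makes a stored sample behave like a fresh one.

*Lemma 1.* Let $X$ be any sample in pool $j$, let $S^-$ denote all other stored samples, and let $X^\circ\sim P$ be independent of everything else. There is a positive random variable $u$, with finite moments of every order, such that
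$$\mathbb E[u\,\Phi(\Pi,S^-,X)]=\mathbb E[\Phi(\Pi,S^-,X^\circ)] \tag{12}$$
whenever $\Phi(\Pi,S^-,X^\circ)$ is integrable. It satisfies
$$\mathbb E(u-2)_+^2\le e^{-2\ell},\qquad \mathbb E(u-1)^2\le2\mu_j^2,\qquad 
\mathbb E(\min\{u,2\}-1)^2\le\frac{216\,QV}{m^2\tau_j^2}. \tag{13}$$
Moreover, for every $t$,
$$\mathbb E\|\bar\phi_t(X)\|^2\le3V. \tag{14}$$

*Proof.* Given $W$ and the samples, the releases have a positive joint density $p(a\mid W,S^-,X)$. It is the product of the conditional Gaussian densities in (9). Define
$$u=\frac{p(a\mid W,S^-,X^\circ)}{p(a\mid W,S^-,X)}$$
at the realized releases. The left side of (12) equals
$$\mathbb E\int p(a\mid W,S^-,X^\circ)\,\Phi((W,a),S^-,X)\,da.$$
Exchanging the independent, identically distributed variables $X$ and $X^\circ$ proves (12).

For a fixed transcript, replacing $X$ by $X^\circ$ changes the contribution of only one couple, from $c_t$ to some $c_t^\circ$. With $d_t=(c_t^\circ-c_t)/(m\tau_j)$, it follows that
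$$\ln u=\sum_{t=1}^Q\Big(\langle d_t,\zeta_{j,t}\rangle-\tfrac12\|d_t\|^2\Big). \tag{15}$$
The vector $d_t$ is determined by $W$, the samples, $X^\circ$ and the noise of earlier rounds. By (11), $\|d_t\|^2\le\mu_j^2/Q$. Conditioning one round at a time gives $\mathbb Eu=1$ and
$$\mathbb Eu^\lambda\le\exp\big(\lambda(\lambda-1)\mu_j^2/2\big)\qquad\text{for }\lambda\le0\text{ or }\lambda\ge1. \tag{16}$$
In particular, $\mathbb E(u-1)^2\le e^{\mu_j^2}-1\le2\mu_j^2$.

Now take $\lambda=5\ell$, so that $(\lambda+2)(\lambda+1)\le2\lambda^2$. We have $(u-2)_+^2\le2^{-\lambda}u^{\lambda+2}$ and $\mathbf 1\{u<1/2\}\le(2u)^{-\lambda}$. By (8) and (16), both $\mathbb E(u-2)_+^2$ and $\Pr(u<1/2)$ are at most
$$2^{-5\ell}e^{5\ell/4}\le e^{-2\ell}.$$
Applying (12), we obtain (14):
$$\mathbb E\|\bar\phi_t(X)\|^2\le2\,\mathbb E[u\|\bar\phi_t(X)\|^2]+G^2\Pr(u<1/2)\le2V+G^2e^{-2\ell}\le3V.$$

It remains to prove the last bound in (13). Inequality (14) holds for both members of the couple, and $\mathbb E\|\bar\phi_t(X^\circ)\|^2\le V$. By (11), $c_t$ and $c_t^\circ$ each have $L^2$ norm at most $3\sqrt{3V}$. Hence $\mathbb E\|d_t\|^2\le108V/(m\tau_j)^2$.

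For $0<u\le2$ we have $u-1-\ln u\ge(u-1)^2/4$, and the left side increases for $u\ge2$. Using (15) and $\mathbb Eu=1$,
$$\mathbb E(\min\{u,2\}-1)^2\le4\,\mathbb E(u-1-\ln u)=2\sum_{t=1}^Q\mathbb E\|d_t\|^2\le\frac{216\,QV}{m^2\tau_j^2}.\qquad∎$$

The estimator cannot compute $u$. The next lemma shows that the learned weights do almost as well.

*Lemma 2.* Calibrated replay stores at most $4\ell m$ samples and evaluates each request at most once on each of them. If $y^{(k)}$ is its answer to the $k$-th request $\phi^{(k)}$, then
$$\frac1K\sum_{k=1}^K\mathbb E\|y^{(k)}-P\phi^{(k)}\|^2\le1440\,\ell\left(\frac Vm+\frac{nKG^2}{m^2}\right). \tag{17}$$

*Proof.* There are $2m(J+1)\le4\ell m$ samples, and the $R$ rounds of a request use the same evaluations. Put
$$e_{j,t}=b_{j,t}-P\phi_t,\qquad \mathcal E_j=\frac1Q\sum_{t=1}^Q\mathbb E\|e_{j,t}\|^2.$$
The vector $e_{j,t}$ is the average of $c_t$ over pool $j$, so $\|e_{j,t}\|\le3G$.

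*The last pool.* Let $X$ and $Y$ be the first members of two different couples in pool $J$, and take $u$ from Lemma 1 for $X$. By (12), $\mathbb E[u\langle\bar\phi_t(X),\bar\phi_t(Y)\rangle]=0$. Therefore (8), (13) and (14) give
$$\mathbb E\langle\bar\phi_t(X),\bar\phi_t(Y)\rangle=\mathbb E\big[(1-u)\langle\bar\phi_t(X),\bar\phi_t(Y)\rangle\big]\le\sqrt2\,\mu_J\,G\sqrt{3V}\le\frac{\sqrt6\,V}{m}.$$
The diagonal terms of $\mathbb E\|e_{J,t}\|^2$ contribute at most $3V/m$. Thus
$$\mathcal E_J\le6V/m. \tag{18}$$

*Two consecutive pools.* Fix $j<J$ and a couple $(\xi,\xi')$ in pool $j$. Write
$$r_t=a_{j,t}-a_{j+1,t},\qquad z_t=\bar\phi_t(\xi)-\bar\phi_t(\xi'),\qquad g_t=\langle r_t,z_t\rangle.$$
Take $u$ from Lemma 1 for $X=\xi$, and let $u'=\min\{u,2\}$. Projection onto $[0,2]$ does not increase the distance to $u'$, so
$$(w_{t+1}-u')^2\le(w_t-u')^2-2\eta_j(w_t-u')g_t+\eta_j^2g_t^2.$$
This holds for every realization, so it does not matter that $u'$ depends on later rounds. Summing over $t$ yields
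$$2\sum_t(w_t-u)g_t\le\frac{(u'-1)^2}{\eta_j}+\eta_j\sum_tg_t^2+2(u-2)_+\Big|\sum_tg_t\Big|. \tag{19}$$

We first evaluate the left side. The variable $g_t$ is a function of $(\Pi,\xi,\xi')$, so (12) gives
$$\mathbb E[ug_t]=\mathbb E\langle r_t,\bar\phi_t(X^\circ)-\bar\phi_t(\xi')\rangle=-\mathbb E\langle r_t,\bar\phi_t(\xi')\rangle.$$
Hence $\mathbb E[(w_t-u)g_t]=\mathbb E\langle r_t,c_t\rangle$. Its average over the couples of pool $j$ is $\mathbb E\langle r_t,e_{j,t}\rangle$. Next,
$$r_t=(e_{j,t}-e_{j+1,t})+(\tau_j\zeta_{j,t}-\tau_{j+1}\zeta_{j+1,t}). \tag{20}$$
The second bracket is centered, has covariance $5\tau_j^2I$, and is independent of $W$, the samples and the earlier noise. Let $\mathcal D=\sum_t\mathbb E\|e_{j,t}-e_{j+1,t}\|^2$. The expected left side of (19), averaged over the couples, is then
$$2\sum_t\mathbb E\langle e_{j,t}-e_{j+1,t},e_{j,t}\rangle=Q(\mathcal E_j-\mathcal E_{j+1})+\mathcal D. \tag{21}$$

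We now bound the expectations of the three terms on the right of (19). By (7) and (13), the first is at most $108QV/m$.

For the second, $\|z_t\|\le2G$, and (14) gives $\mathbb E\|z_t\|^2\le12V$. By (20) and (8),
$$\eta_j\sum_t\mathbb Eg_t^2\le4G^2\eta_j\mathcal D+60\eta_j\tau_j^2QV\le\mathcal D+\frac{120\,QV}{m}.$$

For the third, (20) splits $g_t$ into a term bounded by $12G^2$ and a martingale difference of variance at most $60\tau_j^2V$. Since $j<J$, we have $\tau_j<6G^2\sqrt{Q/V}$, and so
$$\Big(\mathbb E\Big|\sum_tg_t\Big|^2\Big)^{1/2}\le12QG^2+\tau_j\sqrt{60QV}\le59\,QG^2.$$
By Cauchy–Schwarz and (13), the third term has expectation at most $118\,QG^2e^{-\ell}=118\,QV/m$.

Comparing these bounds with (21) and canceling $\mathcal D$, we obtain
$$\mathcal E_j\le\mathcal E_{j+1}+346\,V/m. \tag{22}$$

*The answers.* From (8), (18) and (22), $\mathcal E_0\le692\,\ell V/m$. The error of an answer is an average of $R$ vectors $e_{0,t}$ plus an average of $R$ vectors $\tau_0\zeta_{0,t}$. The left side of (17) is therefore at most $2\mathcal E_0+2n\tau_0^2/R$. Substituting $\tau_0^2/R=720\,\ell KG^2/m^2$ completes the proof. ∎

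*Remark.* The right side of (17) is at most $\beta^2$ for some
$$m=\tilde O\big(1+V/\beta^2+G\sqrt{nK}/\beta\big). \tag{23}$$
Lemma 2 controls the average error over the requests, whereas [15] controls the largest error. The average is all that the descent argument requires.

### B. The Proposed Algorithm for Limited Memory

Fix an angle parameter $\omega\in(0,1]$ and set $\alpha=\omega\sqrt\epsilon/7$. Let $T\ge2$ be the smallest power of two with $T\ge\Delta\rho/\alpha^2$, and put
$$h=\frac\alpha\rho,\qquad \Lambda=1+\log_2T,\qquad \beta=\frac\alpha\Lambda,\qquad A=\frac{\sigma^2}{\alpha^2},\qquad L_0=\Big(\frac{A^2T}{n}\Big)^{1/3}. \tag{24}$$
Let $L=2^{i_*}$ be the largest power of two not exceeding $\min\{T,\max\{1,L_0\}\}$.

The gradient is estimated directly once every $L$ iterations. In between, it is assembled from correction pairs of dyadic lengths, as in the nested and tree estimators of [5], [18], [26]. The *type* of an index $k\in\{0,\dots,T-1\}$ is the largest $i\le i_*$ such that $2^i$ divides $k$. There are $K_i\le T/2^i$ indices of type $i$. At an index of type $i<i_*$, the request is
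$$\phi(\xi)=\nabla F(x_k,\xi)-\nabla F(x_{k-2^i},\xi). \tag{25}$$
Every step will have length at most $h$. Hence $\|\phi(\xi)\|\le2^i\alpha$, and (6) holds with
$$G=2^{i+1}\alpha,\qquad V=\min\{G^2,4\sigma^2\}. \tag{26}$$

Each type has its own estimator, and the samples and random choices of different estimators are independent.

1. *Short pairs, $i<i_*$ and $n4^i\le A$.* Store $m_i'=\lceil1536\,n4^i\Lambda^2\ln(33T\Lambda)\rceil$ samples. Answer each request by averaging over $\lceil2\cdot4^i\Lambda^2\rceil$ of them, drawn anew, uniformly and with replacement.
2. *Long pairs, $i<i_*$ and $n4^i>A$.* Use calibrated replay with (26) and $K=K_i$. Take the smallest $m\ge3$ for which the right side of (17) is at most $\beta^2$.
3. *Gradients, $i=i_*$.* Answer each request with a fresh batch of $\lceil\sigma^2/\beta^2\rceil$ samples.

The *bounded-noise variant* makes two changes. It takes $L_0=\Gamma/\alpha$. If $L<T$, it also answers the requests of type $i_*$ by calibrated replay, with $G=\Gamma$, $V=\sigma^2$ and $m$ chosen as in item 2.

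---

**Algorithm 1** Damped LBFGS with calibrated replay

**Input:** $x_0,\epsilon,\rho,\sigma,\Delta$, memory size $M$, and constants $\gamma,\delta,\omega$.

For $k=0,\dots,T-1$, with $i$ the type of $k$:

1. If $i=i_*$, let $v_k$ be the answer to the request $\nabla F(x_k,\cdot)$.
2. If $i<i_*$, let $y_k$ be the answer to (25). Set $v_k=v_{k-2^i}+y_k$ and $s_k=x_k-x_{k-2^i}$. Store $(s_k,y_k)$ if $s_k\ne0$.
3. Starting from $I$, apply (5) to the latest $M$ stored pairs, or to all of them if there are fewer, to obtain $B_k$.
4. If $v_k=0$, set $p_k=0$. Otherwise let $p_k$ be the unit vector along $B_k^{-1}v_k$, and replace it by $v_k/\|v_k\|$ if $\langle p_k,v_k\rangle<\omega\|v_k\|$.
5. Set $x_{k+1}=x_k-hp_k$.

**Output:** Let $\mathcal K$ consist of the $T/2$ indices with the smallest $\|v_k\|$. Return $\hat x=x_k$ for $k$ uniform in $\mathcal K$.

---

Because of the angle test, the analysis needs no eigenvalue bounds on $B_k$. The saving in samples comes entirely from the way the pairs are estimated.

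### C. Convergence Result

We first treat the short pairs by a standard covering argument. We use the following case of [27, Theorem 3.5]. If $Y_1,\dots,Y_m$ are independent centered vectors in a Hilbert space with $\|Y_l\|\le c$, then
$$\Pr\Big(\Big\|\frac1m\sum_lY_l\Big\|\ge t\Big)\le2e^{-mt^2/(2c^2)}. \tag{27}$$

*Lemma 3.* Under Assumptions 1 and 2, every answer for a short pair has mean-square error at most $\beta^2$.

*Proof.* Let $\Psi(x)$ be the average of $\nabla F(x,\xi)-\nabla f(x)$ over the $m_i'$ stored samples. This map is $2\rho$-Lipschitz. All iterates lie in the ball of radius $Th$ about $x_0$. Choose a deterministic net of this ball with mesh $\beta/(16\rho)$ and at most $(33T\Lambda)^n$ points.

Take $x,x'$ in the ball with $\|x-x'\|\le2^ih$. Moving both to the net changes $\Psi(x)-\Psi(x')$ by at most $\beta/4$, and leaves them at distance at most $2^{i+1}h$. For each such pair of net points, (27) applies with $c=2^{i+2}\alpha$. A union bound and integration of the tail give
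$$\mathbb E\max\|\Psi(x)-\Psi(x')\|^2\le\frac{2c^2}{m_i'}\big(1+\ln2+2n\ln(33T\Lambda)\big)\le\frac{\beta^2}{16},$$
where the maximum is over these net pairs. Thus the average of a request over the stored samples differs from its true mean by at most $\beta/2$ in $L^2$, however the iterates were chosen.

Given the stored samples and the past, subsampling adds a centered error of variance at most $4^i\alpha^2/(2\cdot4^i\Lambda^2)=\beta^2/2$. The total is at most $3\beta^2/4$. ∎

*Lemma 4.* Let $\mathcal R^2=\frac1T\sum_{k<T}\|v_k-\nabla f(x_k)\|^2$. Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb E\mathcal R^2\le\alpha^2$. The same holds for the bounded-noise variant under (4).

*Proof.* Let $\nu_l$ be the error of the answer at index $l$. We claim that, for every type $i$,
$$\sum_{l\text{ of type }i}\mathbb E\|\nu_l\|^2\le K_i\beta^2. \tag{28}$$
For fresh batches this follows from (3), and for short pairs from Lemma 3. For a type that uses calibrated replay, let $W$ collect the samples and random choices of all the other estimators. Each request of this type is then a function of $W$ and the earlier answers of this type, so Lemma 2 applies.

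Unrolling step 2 writes $v_k-\nabla f(x_k)$ as a sum of errors $\nu_l$, with at most one of each type. An index $l$ of type $i$ occurs in this sum only if $l\le k<l+2^i$. Minkowski's inequality and (28) give
$$(\mathbb E\mathcal R^2)^{1/2}\le\sum_{i=0}^{i_*}\Big(\frac{2^i}{T}K_i\beta^2\Big)^{1/2}\le(i_*+1)\beta\le\alpha.\qquad∎$$

We can now state the main result. Its implied constants depend only on $\omega$. The restriction on $\epsilon$ can always be met by enlarging $\sigma$ and $\Delta$.

*Theorem 1.* Let Assumptions 1 and 2 hold, and let $0<\epsilon\le\min\{\sigma^2,\rho\Delta\}$.

(a) Algorithm 1 performs $T=O(\rho\Delta/\epsilon)$ iterations and satisfies
$$\mathbb E\|\nabla f(\hat x)\|^2=\mathbb E\Big[\frac2T\sum_{k\in\mathcal K}\|\nabla f(x_k)\|^2\Big]\le\epsilon. \tag{29}$$
The number of samples it draws is deterministic and equals
$$N=\tilde O\left(\frac{\sigma^2+n^{1/3}(\Delta\rho\sigma)^{2/3}}{\epsilon}\right). \tag{30}$$

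(b) If (4) also holds, the bounded-noise variant satisfies (29) with the same $T$ and
$$N=\tilde O\left(\frac{\sigma^2}{\epsilon}+\frac{\sqrt{n\Delta\rho\Gamma}}{\epsilon^{3/4}}\right). \tag{31}$$

(c) In both cases, the number of sample gradient evaluations is
$$\tilde O\left(N+\frac{\Delta\rho\sigma}{\epsilon^{3/2}}+\frac{n^{3/4}(\Delta\rho)^{3/2}}{\sigma^{1/2}\epsilon^{5/4}}\right). \tag{32}$$

*Proof.* We begin with (29). Smoothness of $f$, the angle test and $\rho h=\alpha$ give
$$f(x_{k+1})\le f(x_k)-h\omega\|v_k\|+h\|v_k-\nabla f(x_k)\|+\frac{h\alpha}{2}.$$
Let $\bar v=\frac1T\sum_{k<T}\|v_k\|$. Summing over $k$ and using $Th\ge\Delta/\alpha$, we obtain
$$\omega\bar v\le\frac{\Delta}{Th}+\mathcal R+\frac\alpha2\le\frac{3\alpha}{2}+\mathcal R.$$
Every $k\in\mathcal K$ has $\|v_k\|\le2\bar v$. Therefore
$$\Big(\frac2T\sum_{k\in\mathcal K}\|\nabla f(x_k)\|^2\Big)^{1/2}\le2\bar v+\sqrt2\,\mathcal R\le\frac{3\alpha+4\mathcal R}{\omega}.$$
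By Lemma 4, the $L^2$ norm of the right side is at most $7\alpha/\omega=\sqrt\epsilon$. This proves (29).

For the costs, note that $T=\Theta(\Delta\rho/\epsilon)$, $A=\Theta(\sigma^2/\epsilon)$ and $A\ge1$. There are at most $\Lambda$ types, so it suffices to bound the cost of each type.

A type of short pairs stores $\tilde O(n4^i)=\tilde O(A)$ samples. It makes $\tilde O(K_i4^i)=\tilde O(T\sqrt A)$ evaluations.

By (23) and (26), a type of long pairs stores
$$\tilde O\big(\min\{4^i,A\}+\sqrt{nT2^i}\big) \tag{33}$$
samples. If such a type exists, then $L\ge2$, so $2^i<L\le L_0$. Hence (33) is $\tilde O(A+\sqrt{nTL_0})$. The number of evaluations is at most $2K_i$ times (33), that is,
$$\tilde O\big(T\min\{2^i,A2^{-i}\}+\sqrt n\,T^{3/2}2^{-i/2}\big)=\tilde O\big(T\sqrt A+n^{3/4}T^{3/2}A^{-1/4}\big). \tag{34}$$
The last step uses $n4^i>A$.

For type $i_*$, either $L=T$ or $L>L_0/2$. In case (a), the fresh batches therefore cost $\tilde O(A+AT/L_0)$ samples and the same number of evaluations. By (24),
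$$AT/L_0=\sqrt{nTL_0}=(nAT^2)^{1/3}.$$
Thus $N=\tilde O(A+(nAT^2)^{1/3})$, which is (30).

In case (b), if $L=T$, type $i_*$ uses one batch of size $\tilde O(A)$. Otherwise $K_{i_*}\le2T\alpha/\Gamma$, and (23) gives $\tilde O(A+\sqrt{nT\Gamma/\alpha})$ samples. The long pairs obey the same bound because $L_0=\Gamma/\alpha$. This proves (31). When $L<T$, we also have $\Gamma/\alpha\ge\sqrt A$, so type $i_*$ makes $\tilde O(T\sqrt A+\sqrt n\,T^{3/2}A^{-1/4})$ evaluations, which is covered by (34).

Adding the evaluation counts and substituting for $T$ and $A$ gives (32). ∎

*Remark.* Write $N_{\rm VR}=\Delta\rho\sigma\epsilon^{-3/2}$ for the main term of the variance reduction bound. The second term of (30) is $n^{1/3}N_{\rm VR}^{2/3}$. For $\Gamma=O(\sigma)$, the second term of (31) is of order $\sqrt{nN_{\rm VR}}$. Up to logarithms, the respective gains are $(N_{\rm VR}/n)^{1/3}$ and $(N_{\rm VR}/n)^{1/2}$.

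For fixed problem constants, (32) is $\tilde O(N_{\rm VR})$ when $n=O(\epsilon^{-1/3})$. In higher dimension, the bound allows more evaluations than variance reduction needs. The method must also store its samples, and the weight updates take $\tilde O(nN(N+T))$ arithmetic operations.

The term $\sigma^2/\epsilon$ cannot be removed. This is a known fact (see [19]), and we include the short argument for our class of problems.

*Proposition 1.* Let $\epsilon\le\min\{\sigma^2/64,\rho\Delta/2\}$. Suppose that a method draws $N$ samples and returns an $\epsilon$-stationary point for every problem with initial gap at most $\Delta$ that satisfies Assumptions 1 and 2 and (4) with $\Gamma=\sigma$. Then $N\ge\sigma^2/(128\epsilon)$.

*Proof.* Take $x_0=0$ and $F(x,\xi)=\frac\rho2\|x\|^2-\xi x^{(1)}$, where $x^{(1)}$ is the first coordinate. Let $\xi\in\{-\sigma/2,\sigma/2\}$ have mean $2\sqrt\epsilon$ or $-2\sqrt\epsilon$. Both problems satisfy the hypotheses.

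Unless $\hat x^{(1)}$ has the sign of the mean, $\|\nabla f(\hat x)\|^2\ge4\epsilon$. The method thus identifies the sign with probability at least $3/4$ in each problem. The two laws of the $N$ samples must then have total variation distance at least $1/2$.

With $t=4\sqrt\epsilon/\sigma\le1/2$, the relative entropy for one sample is $t\ln\frac{1+t}{1-t}\le4t^2$. Pinsker's inequality gives $4Nt^2\ge1/2$, as claimed. ∎

In this range of $\epsilon$, the bound (31) is therefore optimal up to logarithms whenever $n\le\sigma^4/(\Delta\rho\Gamma\sqrt\epsilon)$.

## IV. Applications

We check that the noise is bounded in two settings, which include the learning problems of [10] when the features are bounded. Write $\xi=(q,z)$, with features $q$ and label $z\in\{-1,1\}$.

### A. Logistic Regression and Nonconvex Classification

Let $F(x,\xi)=\psi(z\,g(x,q))+\frac\lambda2\|x\|^2$ with $\lambda\ge0$ and $\psi\ge0$. Suppose that $|\psi'|\le c_1$, $|\psi''|\le c_2$, $\|\nabla_xg\|\le\kappa_1$ and $\|\nabla_x^2g\|\le\kappa_2$. The regularizer does not contribute to the noise. By the chain rule, Theorem 1(b) applies with
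$$\rho=c_2\kappa_1^2+c_1\kappa_2+\lambda,\qquad \sigma=c_1\kappa_1,\qquad \Gamma=2c_1\kappa_1,\qquad \Delta=f(x_0).$$
Both the logistic loss $\ln(1+e^{-t})$ and the nonconvex loss $1-\tanh t$ allow $c_1=c_2=1$. The score $g$ need not be linear in $x$.

### B. Bayesian Logistic Regression

Let $\varsigma$ be the sigmoid function. For a fixed variational covariance $S\succeq0$ and a centered isotropic Gaussian prior, the delta approximation of [28] leads, up to a constant, to
$$F(x,\xi)=\ln(1+e^{-zq^Tx})+\tfrac12(q^TSq)\,\varsigma'(q^Tx)+\tfrac\lambda2\|x\|^2.$$
Suppose that $\|q\|\le\kappa$, and put $c=1+\|S\|\kappa^2/16$. Since $|\varsigma''|$ and $|\varsigma'''|$ are at most $1/8$, Theorem 1(b) applies with $\rho=c\kappa^2+\lambda$, $\sigma=c\kappa$, $\Gamma=2c\kappa$ and $\Delta=f(x_0)$.

## V. Conclusion

When its correction pairs are estimated by calibrated replay, a damped and regularized LBFGS method finds an $\epsilon$-stationary point from $\tilde O(n^{1/3}/\epsilon)$ samples. With bounded noise, $\tilde O(\epsilon^{-1}+\sqrt n\,\epsilon^{-3/4})$ samples suffice. In dimension up to order $\epsilon^{-1/2}$, the latter bound is, up to logarithms, the cost of estimating a single gradient.

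The results are theoretical: the constants have not been optimized and no experiments are reported. We have not shown that the dimension-dependent terms in (30) and (31) are necessary. It also remains open whether the last term of (32) can be removed.
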